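# Separating Genuine from Spurious Dependencies in Large Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependency measure should score the functional dependencies of a schema well above all other dependencies. We ask how many rows a table must have before this is possible at all. The table has $d$ fields and satisfies the schema, and every dependency not implied by the schema must score at most a fixed threshold between 0 and 1. In the worst case over schemas, the number of rows needed is $2^{2^{\Theta(d)}}$ for the measure *pdep* and for Goodman–Kruskal $\tau$. For the chance-corrected measure $\mu$ it is $2^{\Theta(d\log d)}$. The doubly exponential lower bound also holds for noisy tables, for example when implied dependencies must score at least 0.95 and all others at most 0.5.

## 1 Introduction

Dependency discovery tries to recover the design of a database from its rows. For exact functional dependencies, the amount of data this requires is well understood. Every set of dependencies on $d$ fields has an *Armstrong relation*, a table that satisfies the consequences of the set and no other dependency (Armstrong 1974, Fagin 1982). In the worst case the smallest such table has $2^d$ rows, up to polynomial factors (Beeri et al 1984). However, an Armstrong relation may refute a false dependency by only one pair of rows, so that the dependency still looks almost true.

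Piatetsky-Shapiro and Matheus (1993) studied three scores for approximate dependencies. The first is the probabilistic dependency *pdep*, and the second is its normalization, the $\tau$ of Goodman and Kruskal (1954). They showed that randomly permuting the target field leaves $\tau$ with mean $(K-1)/(N-1)$, where $N$ counts rows and $K$ counts distinct values of the predictor. Their third score, $\mu$, removes this bias. For fixed $K$ the correction vanishes as $N$ grows, so it may look like a refinement for small samples.

Parciak et al (2024) compared many measures by how well they rank the design dependencies of a table. They found experimentally that normalization matters and recommended $\mu$, truncated at zero. Wan and Han (2026) use it for dependency discovery. We know of no earlier lower bound on the table size that such a ranking requires, apart from the bound for Armstrong relations.

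In this paper we ask for the smallest table in which a score separates the dependencies implied by a schema from all others by a constant margin. For *pdep* and $\tau$ the worst-case answer is doubly exponential in $d$. It is still $2^{\Theta(d^k)}$ if only predictors with at most $k$ fields are examined, for fixed $k$. For $\mu$ and large $d$, the answer lies between $d^{d/9}$ and $2(d+1)^d$. Thus the correction for chance saves a whole exponential, although it does not reach the size of Armstrong relations.

Our first lower bound iterates an entropy inequality of Han (1978). Entropy is a standard tool for dependencies (Dalkilic and Robertson 2000, Kenig and Suciu 2022). Adding up many forced entropy gaps is familiar from secret sharing, where Shannon's inequalities give only polynomial bounds on entropy (Csirmaz 1997). Here the target also determines its predictors, and the bound becomes exponential. The lower bounds for noisy data and for $\mu$ need further arguments, which are given in the appendix. The upper bounds use the direct products of Fagin (1982) and a weighted version of the two-row blocks of Beeri et al (1977).

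Our results concern the worst case over schemas. The lower bounds hold for every table, however it was collected. The upper bounds show that a suitable table exists, and make no claim about typical data.

## 2 Separating Tables

A table has $d$ fields and $N$ rows, with duplicates allowed. For a set $X$ of fields, an *$X$-class* is a maximal set of rows that agree on $X$, and $K_X$ is the number of $X$-classes. We write $XY$ for a union of fields. Unless stated otherwise, probabilities $p$, expectations $E$ and entropies $H$ refer to a uniformly random row. Entropies use natural logarithms.

For a nonempty set $X$ and a field $Y$, the three measures are given by

$$pdep(X,Y)=\sum_x p(x)\sum_y p(y|x)^2=E\,[\,p(Y|X)\,], \tag{1}$$

$$1-\tau(X,Y)=\frac{1-pdep(X,Y)}{1-pdep(Y)},\qquad 1-\mu(X,Y)=\bigl(1-\tau(X,Y)\bigr)\frac{N-1}{N-K_X}, \tag{2}$$

where $pdep(Y)=pdep(\emptyset,Y)=\sum_y p(y)^2$. As usual, all three are set to 1 when $X\to Y$ holds in the table. This covers the cases where a denominator is zero.

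We have $\mu\le\tau\le pdep$. Also, adding fields to $X$ cannot lower $pdep(X,Y)$. This is Corollary 1 of Piatetsky-Shapiro and Matheus, applied within each $X$-class.

A *schema* $\Sigma$ is a set of functional dependencies with nonempty left sides. A set of fields is *closed* if, whenever it contains the left side of a dependency in $\Sigma$, it also contains the right side. Let $\bar X$ be the smallest closed set containing $X$. We call $X\to Y$ *genuine* if $Y\in\bar X$, that is, if $\Sigma$ implies it. Otherwise we call it *spurious*.

> **Definition 1.** Let $\nu$ be one of the three measures and let $0<\theta<1$. A table *$\theta$-separates* $\Sigma$ under $\nu$ if it satisfies $\Sigma$ and has $\nu(X,Y)\le\theta$ for every spurious dependency $X\to Y$.

Let $R_\nu(d,\theta)$ be the least $R$ such that every schema on $d$ fields is $\theta$-separated under $\nu$ by some table with at most $R$ rows. We write $R^k_\nu(d,\theta)$ when the bound $\nu(X,Y)\le\theta$ is required only for $|X|\le k$.

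## 3 Table Size for *pdep* and $\tau$

### 3.1 Composite keys

Let $G_1,\dots,G_n$ be disjoint sets of at least two fields each, and let $Y$ be one more field. The *key schema* consists of $G_i\to Y$ and $Y\to G_i$ for all $i$. It describes an entity with an identifier $Y$ and $n$ alternative composite keys.

Let $\mathcal X$ be the family of sets obtained from $G_1\cup\dots\cup G_n$ by dropping one field from each $G_i$. It has $L=\prod_i|G_i|$ members. Each $X\in\mathcal X$ is closed, so $X\to Y$ is spurious.

**Theorem 1.** *In every table with $N$ rows that satisfies the key schema,*

$$\prod_{X\in\mathcal X}pdep(X,Y)\ge\frac1N\qquad\text{and}\qquad\sum_{X\in\mathcal X}\bigl(1-\tau(X,Y)\bigr)\le 1+\ln N. \tag{3}$$

Proof: Since $Y$ and $G_i$ determine each other, for any set $S$ of fields we have

$$H(Y|S)=H(G_i|S)\ \ge\ \sum_{A\in G_i}H(A\mid S,\,G_i\setminus A)=\sum_{A\in G_i}H(Y\mid S,\,G_i\setminus A).$$

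The inequality is the chain rule, with more conditioning added to each term. Start from $S=\emptyset$ and apply it to every term, for $i=1,\dots,n$ in turn. This gives

$$\sum_{X\in\mathcal X}H(Y|X)\le H(Y). \tag{4}$$

The rest of the proof uses only (4). By (1) and Jensen's inequality,

$$1-pdep(X,Y)\le-\ln pdep(X,Y)\le H(Y|X). \tag{5}$$

Since $H(Y)\le\ln N$, the first claim follows.

For the second claim we may assume that $Y$ is not constant. If $1/N\le t\le 1$, then $t\ln(1/t)\le 1-t$, and therefore $\ln(1/t)\le(1-t)(1+\ln N)$. Taking $t=p(y)$ and averaging over $y$, we get

$$H(Y)\le(1-pdep(Y))(1+\ln N).$$

Combine this with (4) and (5), and divide by $1-pdep(Y)$. Q.E.D.

For example, take ten two-field keys, so that $d=21$ and $L=1024$. Every table with at most $10^{12}$ rows that satisfies this schema has a spurious dependency with $\tau>0.97$.

Other uncorrected measures share the problem. The error $g_3$ of Kivinen and Mannila (1995) is at most $1-pdep$, so it is at most $(\ln N)/L$ for some $X\in\mathcal X$. By (4), the fraction of information $1-H(Y|X)/H(Y)$ is at least $1-1/L$ for some $X\in\mathcal X$, whatever the value of $N$.

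### 3.2 The worst case over schemas

Upper bounds come from *product tables*. Fix a schema, a family $\mathcal C$ of its closed sets, and an integer $q\ge2$. Take one row for each vector in $\{1,\dots,q\}^{\mathcal C}$. The value of field $A$ lists the coordinates $C$ for which $A\notin C$.

This table satisfies the schema. Indeed, if $X\to Z$ is genuine and $Z\notin C$, then some field of $X$ is also outside $C$. So every coordinate listed by $Z$ is listed by $X$.

If some $C\in\mathcal C$ contains $X$ but not $Z$, then $Z$ lists a coordinate that is uniform given $X$. In that case $pdep(X,Z)\le1/q$.

For the key schema, every spurious $X\to Z$ has such a set $C$ in $\mathcal X$. Together with Theorem 1 this gives an exact answer.

**Corollary 1.** *For an integer $q\ge 2$, the smallest table that $(1/q)$-separates the key schema under pdep has exactly $q^L$ rows.*

**Theorem 2.** *Fix $0<\theta<1$, and let $\nu$ be pdep or $\tau$.*

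*(a) For $d\ge4$,*

$$(1-\theta)\,3^{\lfloor (d-1)/3\rfloor}-1\ \le\ \ln R_\nu(d,\theta)\ \le\ 2^d\ln\lceil1/\theta\rceil .$$

*(b) For fixed $k\ge1$ and $d\to\infty$, we have $\ln R^k_\nu(d,\theta)=\Theta(d^k)$. Moreover, for each integer $q\ge2$,*

$$\log_q R^k_{pdep}(d,1/q)=(1+o(1))\binom dk .$$

Proof: For the upper bounds, use the product table with $q=\lceil1/\theta\rceil$ and $\mathcal C=\{\bar X:1\le|X|\le k\}$, taking $k=d$ in (a). Then $|\mathcal C|\le\sum_{i=1}^k\binom di$. Since $\tau\le pdep$, a table that separates under *pdep* also separates under $\tau$.

The lower bound in (a) is the second inequality of (3), for $\lfloor(d-1)/3\rfloor$ keys of three fields each. Any remaining fields are left unconstrained.

For (b), take the key schema with $n=\lceil k\log_2d\rceil$ two-field keys. Let $P$ consist of the other $m=d-2n-1$ fields. Since $\binom mk\le2^n$, we can assign distinct sets $X_S\in\mathcal X$ to the $k$-element subsets $S$ of $P$. Add the dependencies $S\to X_S$ to the schema.

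The set $S\cup X_S$ is closed, so $S\to Y$ is spurious. In any table that satisfies the schema, $H(Y|S)\le H(Y|X_S)$. Hence (4), and with it (3), holds with the sets $S$ in place of $\mathcal X$. A table that separates under $\tau$ therefore has $1+\ln N\ge(1-\theta)\binom mk$. A table that separates under *pdep* has $N\ge\theta^{-\binom mk}$. Finally, $\binom mk=(1-o(1))\binom dk$. Q.E.D.

### 3.3 Noisy data

Real tables contain errors, so their genuine dependencies score somewhat less than 1. The proof of Theorem 1 does not allow this, since a small fraction of wrong rows can carry a lot of entropy. Deleting the wrong rows does not help either, because every row may be wrong for some key. Nevertheless, the doubly exponential bound remains true.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\nu$ be pdep or $\tau$, and let $0<\delta\le1$. Suppose that a table with $N$ rows and fields $Y,A_1,B_1,\dots,A_n,B_n$ has*

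$$\nu(Y,A_i)\ge1-\delta/10\quad\text{and}\quad\nu(A_iB_i,Y)\ge1-\delta/10\quad\text{for all } i.$$

*Suppose also that $\nu(X,Y)\le1-\delta$ for every set $X$ consisting of one field from each pair $A_i,B_i$. Then*

$$1+\ln N\ge e^{c\delta n}.$$

We prove this in Appendix A.1. With $\delta=1/2$, it applies to any table in which the genuine dependencies of the key schema with two-field keys score at least 0.95 and the spurious ones at most 0.5.

## 4 Table Size for $\mu$

For a set $c$ of rows, let $h_c(Y)$ be the fraction of pairs of distinct rows in $c$ that differ on $Y$. We put $h_c(Y)=0$ if $|c|=1$, and write $h(Y)$ when $c$ is the whole table. Let

$$e(X)=N-K_X=\sum_c(|c|-1),$$

where $c$ ranges over the $X$-classes. Counting pairs gives $N(1-pdep(X,Y))=\sum_c(|c|-1)h_c(Y)$ and $N(1-pdep(Y))=(N-1)h(Y)$. So, whenever $X\to Y$ fails in the table,

$$1-\mu(X,Y)=\frac{\sum_c(|c|-1)\,h_c(Y)}{h(Y)\,e(X)}. \tag{6}$$

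Rows that are alone in their $X$-class enter (6) only through $h(Y)$. This lets different parts of a table refute different dependencies.

**Theorem 4.** *Every schema on $d$ fields is satisfied by a table with at most $2(d+1)^d$ rows in which every spurious dependency has $\mu<3/d$.*

Proof: A *block* for a closed set $C$ is a pair of rows that agree exactly on $C$. Take $d^{\,d-|C|}$ blocks for each closed $C$, and let different blocks share no value in any field. This table satisfies the schema. By the binomial theorem it has at most $2(d+1)^d$ rows.

Let $W(X)$ be the number of blocks whose closed set contains $X$. Then $e(X)=W(X)$, and the numerator of (6) is $W(X)-W(XY)$. Since $h(Y)\le1$, a spurious dependency has

$$\mu(X,Y)\le W(XY)/W(X). \tag{7}$$

Put $a=d-|\bar X|$. The blocks for $\bar X$ give $W(X)\ge d^a$. Every closed set containing $XY$ contains $\bar X$ and the additional field $Y$, so $W(XY)\le(d+1)^{a-1}$. The ratio is at most $(1+1/d)^{a-1}/d<3/d$. Q.E.D.

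For ten two-field keys, one block per closed set is enough for $\theta=1/2$. The closed sets are the full set and the $3^{10}$ sets that omit $Y$ and have at most one field from each key. If $X$ is one of the latter and misses $a$ keys entirely, then $W(X)=3^a+1$. Adding a field lowers this to $3^{a-1}+1$ (possible only if $a\ge1$) or to 1. So (7) gives $\mu\le1/2$. Table 1 compares the three measures.

Table 1: Rows needed to $\frac12$-separate the key schema with ten two-field keys

| Measure | Rows | Source |
|---|---|---|
| *pdep* | exactly $2^{1024}$ | Corollary 1 |
| $\tau$ | more than $10^{221}$ | Theorem 1 |
| $\mu$ | at most 118,100 | equation (7) |

The gap comes from the chance level $(K_X-1)/(N-1)$. By (2) and (3), a table that $\theta$-separates the key schema under $\mu$ has

$$\sum_{X\in\mathcal X}\Bigl(1-\frac{K_X-1}{N-1}\Bigr)\le\frac{1+\ln N}{1-\theta}.$$

So, as long as $\ln N$ is small compared with $(1-\theta)L$, the chance level in such a table is close to 1 for most $X\in\mathcal X$.

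One might hope that a better construction would reach the $2^{O(d)}$ rows of Armstrong relations. The next theorem rules this out.

**Theorem 5.** *Fix $0<\theta<1$. For all sufficiently large $d$,*

$$d^{\,d/9}\le R_\mu(d,\theta)\le2(d+1)^d .$$

The upper bound follows from Theorem 4. The lower bound is proved in Appendix A.2.

## 5 Summary

We have bounded the number of rows that a dependency measure needs to separate genuine from spurious dependencies by a fixed margin. In the worst case over schemas on $d$ fields, it is $2^{2^{\Theta(d)}}$ for *pdep* and $\tau$, and $2^{\Theta(d\log d)}$ for $\mu$. The lower bound for *pdep* and $\tau$ tolerates noise of up to one tenth of the margin. The lower bound for $\mu$ assumes that the table satisfies the schema exactly.

The constants in the exponents remain open. Theorem 2(a) places the growth rate of $\ln R_\tau$ between $3^{1/3}$ and 2 per field, and Theorem 5 leaves a factor of 9 in the exponent.

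## A Proofs of the Remaining Lower Bounds

### A.1 Lower bound for noisy data

We replace entropy with a potential that is at most of order $\ln\ln N$, and show that each key lowers it by a fixed amount. Let $\psi(x)=x\ln(1+\ln(1/x))$ for $0<x\le1$, and $\psi(0)=0$. Direct differentiation gives

$$-\psi''(x)\ge\frac1{x\,(1+\ln(1/x))}, \tag{8}$$

so $\psi$ is concave. For a possibly empty set $S$ of fields, define

$$\Phi(S)=\sum_sp(s)\sum_y\psi\bigl(p(y|s)\bigr)\ \ge 0.$$

Consider a row with values $s,a,y$ on $S,A,Y$. We say that it is *lifted* by $A$ if $p(y|s)\le63/64$ and $p(y|s,a)>p(y|s)^{3/4}$. Let $\lambda(S,A)$ be the fraction of such rows.

**Lemma 3.1.** *There is an absolute constant $\kappa>0$ such that $\Phi(S)-\Phi(SA)\ge\kappa\,\lambda(S,A)$.*

Proof: Let $\Delta(x,\rho)=\psi(\rho)+\psi'(\rho)(x-\rho)-\psi(x)$, which is nonnegative by concavity. The average of $p(y|s,a)$ over $a$, given $s$, is $p(y|s)$. So the linear terms cancel, and

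$$\Phi(S)-\Phi(SA)=\sum_{s,a}p(s,a)\sum_{y:\,p(y|s)>0}\Delta\bigl(p(y|s,a),\,p(y|s)\bigr).$$

It suffices to show that $\Delta(x,\rho)\ge\kappa x$ when $\rho\le63/64$ and $\rho^{3/4}<x\le 1$. Put $\ell=\ln(1/\rho)\ge1/64$ and $t=\ln(x/\rho)\ge\ell/4$. By (8),

$$\Delta(x,\rho)=\int_\rho^x(x-z)\bigl(-\psi''(z)\bigr)dz\ \ge\ x\,\frac{t-1+e^{-t}}{1+\ell}\ \ge\ x\,\frac{\ell/4-1+e^{-\ell/4}}{1+\ell}.$$

The last fraction is continuous and positive for $\ell\ge1/64$, and it tends to $1/4$ as $\ell\to\infty$. Let $\kappa$ be its infimum. Q.E.D.

**Lemma 3.2.** *For fields $A,B$, let $\beta=(1-pdep(Y,A))+(1-pdep(AB,Y))$. Then for every $S$,*

$$1-pdep(S,Y)\le4\bigl(\beta+\lambda(S,A)+\lambda(S,B)\bigr).$$

Proof: Let $f(y)$ be a most frequent $A$ value among the rows with $Y=y$. Let $f'(a,b)$ be a most frequent $Y$ value among the rows with $A=a$, $B=b$, chosen arbitrarily if there are no such rows. Call a row *good* if it has $A=f(Y)$ and $Y=f'(A,B)$, and is lifted by neither $A$ nor $B$.

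The largest probability in a distribution is at least the sum of the squared probabilities. Hence the fraction of rows that are not good is at most $\beta+\lambda(S,A)+\lambda(S,B)$.

Now fix an $S$-class, and take all probabilities within it. Let $p_y=p(Y=y)$ and $g=1-\sum_yp_y^2$. Let $t_y$ be the probability that a row is good and has $Y=y$. We will show that $1-\sum_yt_y\ge g/4$. Averaging over the $S$-classes then proves the lemma.

Let $B_y=\{b:f'(f(y),b)=y\}$ and $r_y=p(A=f(y))\,p(B\in B_y)$. The rectangles $\{f(y)\}\times B_y$ are disjoint, so $\sum_yr_y\le1$.

A good row with $Y=y$ has $A=f(y)$ and $B\in B_y$. So $t_y$ is at most each of the two factors of $r_y$. If $p_y\le63/64$, then $t_y$ is at most $p_y^{3/4}$ times each factor, because good rows are not lifted. Thus

$$t_y^2\le r_y\ \text{ for all } y,\qquad t_y^2\le p_y^{3/2}\,r_y\ \text{ if } p_y\le63/64 .$$

Suppose first that all $p_y\le63/64$. Two applications of the Cauchy–Schwarz inequality give

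$$\sum_yt_y\le\Bigl(\sum_yp_y^{3/2}\Bigr)^{1/2}\le\Bigl(\sum_yp_y^2\Bigr)^{1/4}=(1-g)^{1/4}\le1-g/4 .$$

Otherwise some value $y_0$ has probability $1-m$ with $m<1/64$, and then $g\le2m$. Put $z=1-t_{y_0}\ge m$. We have $\sum_{y\ne y_0}r_y\le1-t_{y_0}^2\le2z$ and $\sum_{y\neq y_0}p_y^{3/2}\le m^{3/2}$. By Cauchy–Schwarz,

$$\sum_{y\ne y_0}t_y\le\bigl(2z\,m^{3/2}\bigr)^{1/2}\le z\,\bigl(2\sqrt m\bigr)^{1/2}\le z/2 .$$

Hence $1-\sum_yt_y\ge z/2\ge m/2\ge g/4$. Q.E.D.

**Proof of Theorem 3.** Write $g(Z)=1-pdep(Z)$. Put $u=1$ if $\nu$ is *pdep*, and $u=g(Y)$ if $\nu$ is $\tau$. The hypotheses imply that $Y$ is not constant, so $u>0$ and $N\ge2$.

We first bound $\beta$ for the pair $A_i,B_i$. For *pdep* it is at most $\delta/5$. For $\tau$, note that two independent random rows that differ on $A_i$ either differ on $Y$, or agree on $Y$ and differ on $A_i$. This gives

$$g(A_i)\le g(Y)+1-pdep(Y,A_i).$$

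Since $1-pdep(Y,A_i)\le\delta\, g(A_i)/10$, we obtain $1-pdep(Y,A_i)\le\delta u/9$. For either measure, therefore, $\beta\le\delta u/9+\delta u/10=19\,\delta u/90$.

Let $S$ consist of one field from each of the first $i-1$ pairs. It is contained in one of the sets $X$ of the theorem, so $1-pdep(S,Y)\ge\delta u$. By Lemma 3.2,

$$\lambda(S,A_i)+\lambda(S,B_i)\ge\Bigl(\frac14-\frac{19}{90}\Bigr)\delta u\ge\frac{\delta u}{28}.$$

By Lemma 3.1, adding one of $A_i,B_i$ to $S$ lowers $\Phi$ by at least $\kappa\delta u/56$. Doing this for $i=1,\dots,n$ shows that

$$\Phi(\emptyset)\ge n\kappa\delta u/56.$$

For an upper bound, let $M=\ln(1+\ln N)\ge1/2$. If $1/N\le x\le1/2$, then $\psi(x)\le xM\le2x(1-x)M$. If $x>1/2$, then $\psi(x)\le x\ln(1/x)\le1-x\le4x(1-x)M$. Summing over the values of $Y$ gives

$$\Phi(\emptyset)\le4g(Y)M\le4uM.$$

Hence $M\ge c\delta n$ with $c=\kappa/224$. End of Proof.

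### A.2 Lower bound for $\mu$

We build a schema with many levels. At each level, either the number of rows that lie in nontrivial classes changes by a large factor, or the classes must carry a lot of entropy. Both alternatives force a large table. Put $\delta=1-\theta$ and $b=8/\delta$.

**The schema.** Start with the key schema with $n=\lceil2\log_2d\rceil$ two-field keys and identifier $Y$. Let $s=\lfloor(d-2n-2)/3\rfloor$. Add a set $P$ of $2s$ fields and further fields $Z_s,\dots,Z_{2s}$. For each $j$, add the dependencies

$$Z_j\to Y,\qquad\text{and}\qquad S\to Z_j\ \text{ for all } S\subseteq P \text{ with } |S|>j .$$

Any remaining fields are unconstrained.

The dependencies $X\to Y$ with $X\in\mathcal X$ are still spurious. So is $S\to Z_j$ when $S\subseteq P$ and $|S|=j$, because $S$, the fields $Z_i$ with $i<j$, and the fields of the key schema together form a closed set. Fix a table with $N$ rows that $\theta$-separates this schema under $\mu$.

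**Skewed targets.** Suppose that $h(Y)\le1/2$, and let the largest $Y$-class have $y$ rows. Since $1-h(Y)\le(y-1)/(N-1)$, we have $y-1\ge(N-1)/2$. Each $X\in\mathcal X$ is determined by $Y$, so $e(X)\ge y-1$. Then (2) gives $1-\tau(X,Y)\ge\delta/2$. By Theorem 1,

$$1+\ln N\ge\delta2^{n-1}\ge\delta d^2/2,$$

which is more than we need. From now on assume $h(Y)>1/2$. Since $Z_j\to Y$, we also have $h(Z_j)>1/2$ for all $j$.

**Mixed classes.** Let $S\subseteq P$ have size $j$, where $s\le j\le2s$. Call an $S$-class $c$ *mixed* if $h_c(Z_j)\ge\delta/4$. Let $V(S)$ be the set of rows in mixed $S$-classes, and let $u(S)$ be the number of rows in $S$-classes of size at least 2. By (6),

$$\sum_c(|c|-1)h_c(Z_j)\ge\delta\, e(S)/2>0 .$$

The classes that are not mixed contribute at most $\delta e(S)/4$ to this sum. Hence $|V(S)|\ge\delta e(S)/4>0$. Since $u(S)\le2e(S)$,

$$u(S)\le b\,|V(S)|. \tag{9}$$

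Let $v_j$ be the average of $|V(S)|$ over the $j$-element subsets of $P$. Then $1\le v_j\le N$.

**Lemma 5.1.** *For $s<j\le2s$ and $a=2s-j+1$,*

$$\frac{\ln N}{j}\ \ge\ \ln a-3\ln b-2\ln\frac{v_{j-1}}{v_j}.$$

Proof: Consider the triples $(T,A,r)$ with $T\subseteq P$, $|T|=j-1$, $A\in P\setminus T$ and $r\in V(TA)$. There are $Qav_j$ of them, where $Q=\binom{2s}{j-1}$. In this proof $E$ denotes the average over these triples. For each triple, let $c$ be the $TA$-class of $r$, let $z$ be the $T$-class of $r$, and put $w=z\cap V(TA)$. Then $c\subseteq w\subseteq z$. We estimate three ratios.

First, fix $S\subseteq P$ of size $j$ and draw a row uniformly from $V(S)$. Let $A\in S$ and $T=S\setminus A$. Under this distribution, the conditional probability of the row's $A$ value given its $T$ values is $|c|/|w|$. The chain rule gives $\sum_{A\in S}H(A\mid S\setminus A)\le H(S)\le\ln N$. Averaging over $S$ with weights $|V(S)|$, we obtain

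$$E\ln\frac{|w|}{|c|}\le\frac{\ln N}{j}. \tag{10}$$

Second, fix $T$, $A$ and a $T$-class $z$. The sum of $|z|/|w|$ over the rows $r\in w$ is $|z|$ if $w$ is nonempty, which requires $|z|\ge2$. So the sum over all triples is at most $a\sum_Tu(T)$. By (9), this is at most $abQv_{j-1}$. Hence

$$E\frac{|z|}{|w|}\le b\,\frac{v_{j-1}}{v_j}. \tag{11}$$

Third, fix $T$ and a $T$-class $z$. A mixed $TA$-class $c\subseteq z$ contains at least $(\delta/4)|c|(|c|-1)\ge|c|^2/b$ ordered pairs of rows that differ on $Z_j$. Such a pair agrees on no field of $P$ outside $TA$, because any $j+1$ fields of $P$ determine $Z_j$. So no pair is counted for two different fields $A$, and

$$\sum_{A\in P\setminus T}\ \sum_{\text{mixed } TA\text{-classes } c\subseteq z}|c|^2\le b\,|z|^2 .$$

Divide by $|z|$, and sum over all $T$ and all $T$-classes of size at least 2. The sum of $|c|/|z|$ over all triples is therefore at most $b\sum_Tu(T)\le b^2Qv_{j-1}$. Hence

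$$E\frac{|c|}{|z|}\le\frac{b^2}{a}\,\frac{v_{j-1}}{v_j}. \tag{12}$$

By Jensen's inequality,

$$E\ln\frac{|w|}{|c|}=-E\ln\frac{|z|}{|w|}-E\ln\frac{|c|}{|z|}\ \ge\ -\ln E\frac{|z|}{|w|}-\ln E\frac{|c|}{|z|}.$$

Substituting (10), (11) and (12) gives the lemma. Q.E.D.

**Proof of Theorem 5.** Sum Lemma 5.1 over $j=s+1,\dots,2s$. We have $\sum_j1/j\le\ln2$, and the terms $\ln a$ add up to $\ln s!$. The terms $\ln(v_{j-1}/v_j)$ add up to $\ln(v_s/v_{2s})\le\ln N$. Therefore

$$(2+\ln2)\ln N\ \ge\ \ln s!-3s\ln b=\Bigl(\frac13-o(1)\Bigr)d\ln d .$$

Since $3(2+\ln2)<9$, we get $N\ge d^{\,d/9}$ for all sufficiently large $d$. End of Proof.
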